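# Nearly tight bounds for testing tensor network states on general graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor network states of bond dimension $r$ on a graph $G$ include matrix product states, tree tensor network states and PEPS. We study how many copies are needed to test whether an unknown pure state has this form or is $\varepsilon$-far from every state that does. Nearly matching bounds were known only for trees. We prove that for every connected $n$-vertex graph of bounded degree, and $r\ge C\log n$, the answer is
$$\widetilde\Theta\Big(\varepsilon^{-2}\sum_{v} r^{2\kappa(v)}\Big),$$
where $\kappa(v)$ is the largest number of edge-disjoint paths from $v$ to any one other vertex. The upper bound is independent of the physical dimensions, and the lower bound holds against two-sided error. Thus the rate $nr^2/\varepsilon^2$ for trees becomes $nr^4/\varepsilon^2$ for periodic matrix product states and $nr^8/\varepsilon^2$ for PEPS on the square lattice. For one-sided error our lower bound has no logarithmic loss, which also sharpens the theorem of Lovitz and Lowe for trees.

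## 1 Introduction

Much of the numerical study of many-body systems assumes that the state of interest is a tensor network state of modest bond dimension. Quantum property testing [MdW16] asks what it costs to check such an assumption. Given copies of an unknown pure state, one must decide whether it belongs to a class or is $\varepsilon$-far from that class in trace distance. The least number of copies that allows this is the *copy complexity*.

Networks without cycles are well studied. Product states can be tested with a number of copies independent of the number $n$ of sites [HM13]. Building on the rank test of O'Donnell and Wright [OW15], Soleimanifar and Wright [SW22] tested open-boundary matrix product states (MPS) of bond dimension $r$ with $O(nr^2/\varepsilon^2)$ copies. Lovitz and Lowe [LL24] extended this to all trees, and proved that one-sided tests need $\Omega(nr^2/(\varepsilon^2\log n))$ copies when $r\ge 2+\log n$. Two-sided lower bounds were roughly quadratically weaker [SW22, CWZ24] until the recent progress on rank testing in [FOW26, Wan26]. For a path, Wang [Wan26] proved a two-sided bound of $\Omega(nr^2/(\varepsilon^2\log^2(nr)))$ when $\Omega(\log n)\le r\le \exp(O(\sqrt n/\varepsilon))$.

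These tests rely on the fact that membership, on a tree, amounts to one Schmidt-rank condition per edge. This fails on graphs with cycles. Lovitz and Lowe asked what happens on an arbitrary graph, and in particular whether periodic MPS and projected entangled pair states (PEPS) need a number of copies at least linear in the number of edges. Caro, McHugh and Strelchuk [CMS26, §1.4] asked for testers on general graphs, and for the graph parameters that govern their cost.

### 1.1 Summary of results

**Copy complexity on a general graph.** Let $G=(V,E)$ be connected, with $n\ge2$ vertices and maximum degree $\Delta$. Write $\mathsf{TNS}(G,r)$ for the set of states in $\bigotimes_v\mathcal H_v$ obtained by contracting a network of bond dimension $r$ on $G$. Let $\kappa(u,v)$ be the maximum number of edge-disjoint $u$–$v$ paths, and put
$$\kappa(v)=\max_{u\ne v}\kappa(u,v),\qquad \kappa^*=\max_v\kappa(v),\qquad \Lambda=\sum_{v\in V}r^{2\kappa(v)}.$$

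**Theorem 1.1 (Testing general networks).** *Let $r\ge2$.*

*(a) For all physical dimensions and all $\varepsilon\in(0,1]$, the property $\mathsf{TNS}(G,r)$ can be tested with two-sided error using*
$$O\Big(\frac{\Lambda}{\varepsilon^2}\big(\Delta\log r+\log(n/\varepsilon)\big)\Big)$$
*copies. If $G$ is a tree, $\Delta$ may be replaced by $1$.*

*Now suppose $\dim\mathcal H_v\ge10r^{\kappa^*}$ for all $v$. There are a universal constant $C$, and a constant $c>0$ depending only on $\kappa^*$, such that the following hold.*

*(b) If $r\ge C\kappa^*\log n$ and $\varepsilon\le1/300$, then every test, even with two-sided error, needs at least*
$$\frac{c\,\Lambda}{\varepsilon^2L^2(1+\varepsilon^2L^2)}$$
*copies, where $L=\log(nr)$.*

*(c) If $r\ge\log n$ and $\varepsilon\le1/\sqrt2$, then every test with one-sided error needs at least $c\Lambda/\varepsilon^2$ copies.*

Part (a) is proved in Section 3, and parts (b) and (c) in Section 4. Since $\kappa^*\le\Delta$ in general and $\kappa^*=1$ for trees, we obtain the following.

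**Corollary 1.2.** *In the regime of Theorem 1.1(b), the two-sided copy complexity is $\Lambda/\varepsilon^2$, up to powers of $\log(nr/\varepsilon)$, for all trees and all connected graphs of bounded degree.*

A connected vertex-transitive simple graph has edge connectivity equal to its degree [Mad71]. This gives the last four rows of the table.

| Graph | Copy complexity, up to logarithms |
|---|---|
| any tree | $nr^2/\varepsilon^2$ |
| cycle (periodic MPS) | $nr^4/\varepsilon^2$ |
| periodic honeycomb lattice | $nr^6/\varepsilon^2$ |
| periodic square lattice | $nr^8/\varepsilon^2$ |
| periodic cubic lattice | $nr^{12}/\varepsilon^2$ |

In general the exponent is set by connectivity and not by degree. For example, a wheel has $\Lambda=nr^6$ however many spokes it has.

**Comparison with the bounds for trees.** On a tree, part (c) removes the factor $\log n$ from the main theorem of [LL24], and so matches their one-sided upper bound. On a path, part (b) agrees with Wang's bound for $\varepsilon\le1/L$ and is weaker by at most a factor $O(L^2)$ otherwise. Our main contribution is the pair of nearly matching bounds for graphs with cycles.

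**Graphs of unbounded degree.** Question 1.10 of [CMS26] asks for a two-sided tester using $\mathrm{poly}(n,r^{w})$ copies, where $w$ is the cutwidth or the tree-cutwidth of $G$. Since $\kappa^*$ is at most the cutwidth, part (a) gives such a tester in the first case. In the second case no such bound holds uniformly in the physical dimensions (Remark 4.6).

### 1.2 Overview of techniques

For the upper bound we rewrite the network on a Gomory–Hu tree of $G$. (Rewriting networks on trees was used for tomography in [CMS26].) The bonds of this tree have dimension at most $r^{\kappa(v)}$, and we check the corresponding ranks as in [SW22, LL24]. It remains to check that, in some gauge, every tensor of the tree lies in a prescribed linear space. These tensors can have far more than $\Lambda$ parameters, so we cannot afford to learn them.

Instead we bound the factorization norm of the kernel $\langle\psi|\phi\rangle^N$, where $\phi$ has the property and $\psi$ is far from it. Once the tensors below a vertex are fixed, the overlap depends on the tensor at that vertex only through a linear map of small rank. The Cauchy–Leray formula then expands the kernel at a cost determined by this rank alone. A minimax argument converts the bound into a measurement.

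For the lower bound, the products of bipartite states used on trees are not enough, because they exploit only the capacity $r$ of one edge. Two vertices joined by $\kappa$ edge-disjoint paths can share Schmidt rank $r^\kappa$ (compare [CFS+16]), but these paths may run through the whole graph. We therefore superpose many pairs, with only one pair entangled in each branch, and show that all branches can share the same bonds. Within each pair we hide the rank by combining moment matching with a Haar-random direction, which is Wang's method [Wan26].

### 1.3 Open questions

Our test is obtained nonconstructively and makes collective measurements. Can it be made efficient, at least on a cycle? We give no one-sided upper bound for graphs with cycles. We also leave open the exact logarithmic factors, whether the factor $\Delta$ in part (a) is needed, and the dependence on $n$ at constant bond dimension on such graphs.

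## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, and the physical spaces $\mathcal H_v$ are finite-dimensional. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the trace norm. The symmetric subspace of $\mathcal K^{\otimes t}$ is $\vee^t\mathcal K$. We identify bipartite vectors with matrices, and $\mathrm{tail}_R(X)$ is the sum of the squared singular values of $X$ after the largest $R$.

By Menger's theorem, $\kappa(u,v)$ is the size of a smallest edge cut separating $u$ from $v$. A *Gomory–Hu tree* of $G$ is a tree $T$ on $V$ such that, for every edge $uv$ of $T$, exactly $\kappa(u,v)$ edges of $G$ join the two components of $T-uv$. We call this number the weight of $uv$. Such a tree always exists, and $\kappa(x,y)$ is the least weight on the $x$–$y$ path in $T$ [GH61]. If $G$ is a tree we take $T=G$.

### 2.2 Property testing of tensor network states

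Let $\mathcal T$ be the set of all vectors
$$\sum_{y\in[r]^E}\ \bigotimes_{v\in V}a_v(y|_v),\qquad a_v(y|_v)\in\mathcal H_v,$$
where $y|_v$ lists the labels on the edges at $v$. Then $\mathsf{TNS}(G,r)$ consists of the unit vectors in $\mathcal T$. A vector in $\mathcal T$ has Schmidt rank at most $r^k$ across any cut with $k$ edges.

The set $\mathcal T$ is closed under scalar multiplication. Hence the trace distance from a unit vector $\psi$ to $\mathsf{TNS}(G,r)$ equals $\mathrm{dist}(\psi,\mathcal T):=\inf_{\phi\in\mathcal T}\|\psi-\phi\|$. We call $\psi$ *$\varepsilon$-far* if this is at least $\varepsilon$.

As in [LL24], a test is *successful* if its acceptance probability on any state in the property exceeds that on any $\varepsilon$-far state by at least $1/3$. It has *one-sided error* if it accepts every state in the property with certainty.

### 2.3 Rank testing toolkit

Let $\Pi_{\le R}$ project $(\mathbb C^d)^{\otimes t}$ onto the Schur–Weyl components whose partitions have at most $R$ rows. It is given by a central element of the group algebra of $\mathfrak S_t$. The *rank test* measures this projector.

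**Fact 2.1** ([OW15]; [LL24, §§2.3–2.4]).

1. *The rank test always accepts $\rho^{\otimes t}$ if $\operatorname{rank}\rho\le R$. If the eigenvalues of $\rho$ after the largest $R$ sum to at least $\tau$, it rejects with probability at least $2/3$ once $t\ge C_0R^2/\tau$, for a universal $C_0$.*
2. *Its rejection probability is the probability that $t$ independent letters, drawn from the spectrum of $\rho$, contain a strictly decreasing subsequence of length $R+1$.*
3. *Under $\mathrm U(d)\times \mathrm U(d)$ we have the multiplicity-free decomposition $\vee^t(\mathbb C^d\otimes\mathbb C^d)\cong\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal Q_\lambda$. The label $\lambda$ can be measured on the first tensor factors alone. The summands with at most $R$ rows together form $\operatorname{span}\{Y^{\otimes t}:\operatorname{rank}Y\le R\}$.*

For a rooted tree on $V$, let $S_v$ consist of $v$ and its descendants.

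**Fact 2.2** ([Hac19, Theorem 11.58]; see also [LL24, §A.3]). *Let $R_v$ be positive integers, and let $\tau_v(\psi)$ be $\mathrm{tail}_{R_v}$ of $\psi$ across the cut $S_v$. Then some vector within squared distance $\sum_v\tau_v(\psi)$ of $\psi$ has Schmidt rank at most $R_v$ across every $S_v$.*

### 2.4 Tests from factorizations

For a complex-valued kernel $k(i,j)$, let $\gamma_2(k)$ be the infimum of $\sup_i\|\mathsf a(i)\|\cdot\sup_j\|\mathsf b(j)\|$ over all Hilbert space factorizations $k(i,j)=\langle\mathsf b(j)|\mathsf a(i)\rangle$. Direct sums show that $\gamma_2$ is subadditive. In particular, if the range of $i$ is covered by several sets, then $\gamma_2(k)$ is at most the sum of its values on these sets. Tensor products show that $\gamma_2(kk')\le\gamma_2(k)\gamma_2(k')$.

The next lemma uses the easy half of the trace-norm description of $\gamma_2$ (see [LSŠ08]).

**Lemma 2.3.** *Let $(x_i)$ and $(y_j)$ be bounded families in a finite-dimensional Hilbert space, and let $\gamma=\gamma_2(\langle y_j|x_i\rangle)$. There is an operator $0\preceq F\preceq I$ such that, for all $i$ and $j$,*
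$$\langle x_i|(I-F)|x_i\rangle+\langle y_j|F|y_j\rangle\le\gamma .$$

*Proof.* By the minimax theorem and continuity, it suffices to find $F$ for each pair of finite mixtures $\rho=XX^\dagger$ and $\sigma=YY^\dagger$. Here $X$ and $Y$ have columns $\sqrt{\mu_i}\,x_i$ and $\sqrt{\nu_j}\,y_j$, for probability vectors $\mu,\nu$. By the Powers–Størmer inequality $\|\sqrt\rho-\sqrt\sigma\|_F^2\le\|\rho-\sigma\|_1$,
$$\min_F\big[\operatorname{Tr}(I-F)\rho+\operatorname{Tr}F\sigma\big]=\tfrac12\big(\operatorname{Tr}\rho+\operatorname{Tr}\sigma-\|\rho-\sigma\|_1\big)\le\operatorname{Tr}\sqrt\sigma\sqrt\rho\le\|Y^\dagger X\|_1 .$$
A factorization of the kernel gives $Y^\dagger X=B^\dagger A$, where $A$ and $B$ have columns $\sqrt{\mu_i}\,\mathsf a(i)$ and $\sqrt{\nu_j}\,\mathsf b(j)$. Finally, $\|B^\dagger A\|_1\le\|A\|_F\|B\|_F\le\sup\|\mathsf a\|\sup\|\mathsf b\|$. ∎

## 3 Test for TNS

### 3.1 Moving the network to a Gomory–Hu tree

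Fix a Gomory–Hu tree $T$ with root $o$. Let $\mathcal B_v$ be the tensor product of one copy of $\mathbb C^r$ for each edge of $G$ leaving $S_v$, and put
$$R_v=\dim\mathcal B_v,\qquad P=\sum_vR_v^2 .$$
Then $R_o=1$ and $R_v\le r^{\kappa(v)}$, so $n\le P\le\Lambda\le nr^{2\Delta}$. Below, $c$ ranges over the children of $v$ in $T$. Given maps $A_v:\mathcal B_v\to\mathcal H_v\otimes\bigotimes_c\mathcal B_c$, define
$$\Phi_v(A)=\Big(I\otimes\bigotimes_c\Phi_c(A)\Big)A_v\ :\ \mathcal B_v\to\bigotimes_{u\in S_v}\mathcal H_u. \tag{1}$$
In particular, $\Phi_o(A)$ is a vector in the physical space.

Contracting the tensors of a network on $G$ that lie in $S_v$ gives exactly this recursion. The map $A_v$ is then the tensor $a_v$, tensored with one identity wire for each edge of $G$ that joins some $S_c$ to a vertex outside $S_c\cup\{v\}$. As $a_v$ varies, $A_v$ ranges over $\mathcal H_v\otimes\mathcal W_v$, where $\mathcal W_v$ is a fixed space of maps $\mathcal B_v\to\bigotimes_c\mathcal B_c$ of dimension $r^{\deg v}$. Thus
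$$\mathcal T=\{\Phi_o(A): A_v\in\mathcal H_v\otimes\mathcal W_v\text{ for all }v\}.$$

A *gauge* is a tuple $g=(g_v)$ of invertible operators on the spaces $\mathcal B_v$. Replacing each $A_v$ by $(I\otimes\bigotimes_cg_c)A_vg_v^{-1}$ replaces $\Phi_v$ by $\Phi_vg_v^{-1}$, so it only rescales $\Phi_o$. Define
$$\mathcal W_v(g)=\Big(\bigotimes_cg_c\Big)\mathcal W_v\,g_v^{-1},\qquad \mathcal L_v(g)=\mathcal H_v\otimes\mathcal W_v(g),$$
$$\mathcal C_g=\{\Phi_o(A):A_v\in\mathcal L_v(g),\ \|A_v\|\le1\text{ for all }v\}.$$
Every vector in $\mathcal C_g$ lies in $\mathcal T$ and has norm at most $1$. Although the set of gauges is not compact, few of them are needed.

**Lemma 3.1.** *For $\delta\in(0,1)$ there is a set $\mathcal N$ of gauges, with $\log|\mathcal N|=O(P\log(r^\Delta P/\delta))$, such that every $\phi\in\mathsf{TNS}(G,r)$ is within $\delta$ of a vector in $\bigcup_{g\in\mathcal N}\mathcal C_g$. If $G$ is a tree, one gauge suffices.*

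*Proof.* Write $\phi=\Phi_o(A)$ with $A_v\in\mathcal H_v\otimes\mathcal W_v$. For $\tau>0$ define, from the leaves upward,
$$\Gamma_v=A_v^\dagger\Big(I\otimes\bigotimes_c\Gamma_c\Big)A_v+\tau I,\qquad g_v=\Gamma_v^{1/2}.$$
In this gauge all the transformed maps are contractions, so $\phi/g_o\in\mathcal C_g$. As $\tau\to0$ we have $\Gamma_v\to\Phi_v^\dagger\Phi_v$, and hence $g_o\to1$. So $\phi$ is within $\delta/2$ of a vector in some $\mathcal C_g$.

Put $\delta'=\delta/(4n\sqrt P)$. Call $g$ and $g'$ *close* if, for every $v$, the Frobenius-orthogonal projectors onto $\mathcal W_v(g)$ and $\mathcal W_v(g')$ differ by at most $\delta'$ in operator norm. Suppose they are close. A contraction $A_v\in\mathcal L_v(g)$ has $\|A_v\|_F\le\sqrt P$. Projecting it onto $\mathcal L_v(g')$ and dividing by $1+\delta'\sqrt P$ gives a contraction within $2\delta'\sqrt P$ of $A_v$. Changing one map at a time in (1) shows that every vector in $\mathcal C_g$ is within $\delta/2$ of one in $\mathcal C_{g'}$.

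We may therefore take for $\mathcal N$ any maximal set of gauges of which no two are close. If $G$ is a tree there are no wires, each $\mathcal W_v(g)$ is the full space of maps, and $|\mathcal N|=1$.

In general, suppose that no two of $K\ge2$ given gauges are close. Fix a basis $(w_{v,i})_i$ of each $\mathcal W_v$ and set
$$w(g)=\bigotimes_v\ \bigwedge_i\Big[\Big(\bigotimes_cg_c\Big)w_{v,i}\operatorname{adj}(g_v)\Big].$$
This vector is nonzero, and is a polynomial of degree at most $r^\Delta P$ in the $P$ entries of $g$. The normalized overlap of $w(g)$ and $w(g')$ has modulus equal to the product of the cosines of all principal angles between $\mathcal W_v(g)$ and $\mathcal W_v(g')$, over all $v$. If $g$ and $g'$ are not close, one of these angles has sine greater than $\delta'$, so the product is at most $e^{-\delta'^2/2}$.

Let $t=\lceil2\log K/\delta'^2\rceil$. The Gram matrix of the $K$ normalized vectors $w(g)^{\otimes t}$ has off-diagonal entries of modulus at most $1/K$, so these vectors are linearly independent. Counting monomials gives $K\le(tr^\Delta P+1)^P$. Solving this inequality yields $\log K=O(P\log(r^\Delta P/\delta'))$, which is the claimed bound. ∎

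### 3.2 Factorizing the overlap

The following consequence of the Cauchy–Leray formula is proved in Appendix A.1. It is related to the subexponential growth of polarization constants in finite-dimensional complex spaces [DGR22].

**Lemma 3.2.** *Let $\mathcal L$ be a finite-dimensional complex normed space, $J$ a linear map on $\mathcal L$ of rank at most $p$, and $t\ge1$. There are finitely many $A_i\in\mathcal L$ and $\ell_i\in\mathcal L^*$ of norm at most $1$, and weights $c_i\ge0$ with $\sum_ic_i\le(t+1)^p$, such that*
$$(JA)^{\otimes t}=\sum_ic_i\,\ell_i(A)^t\,(JA_i)^{\otimes t}\qquad\text{for all }A\in\mathcal L .$$

We now prove the main estimate.

**Proposition 3.3.** *Fix a gauge $g$, an integer $t\ge1$ and $\omega>0$. Let $\mathcal Y$ be the set of vectors $\psi$ that have Schmidt rank at most $R_v$ across every $S_v$ and satisfy $|\langle\psi|\phi\rangle|\le\omega$ for all $\phi\in\mathcal C_g$. Then, on $\mathcal C_g\times\mathcal Y$,*
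$$\gamma_2\big(\langle\psi|\phi\rangle^t\big)\le(t+1)^{2P}\omega^t .$$

*Proof.* Give each $\mathcal L_v=\mathcal L_v(g)$ the operator norm.

*Step 1: expansion into products of linear forms.* Fix $\psi\in\mathcal Y$. We claim that, for all $A\in\prod_v\mathcal L_v$,
$$\langle\psi|\Phi_o(A)\rangle^t=\sum_i\alpha_i\prod_v\ell_{i,v}(A_v)^t,\qquad \|\ell_{i,v}\|\le1,\quad\sum_i|\alpha_i|\le(t+1)^P\omega^t, \tag{2}$$
where the $\alpha_i$ and $\ell_{i,v}$ depend on $\psi$ but not on $A$.

Process the vertices with children before parents. On reaching $v$ we will have a finite sum. Each term is a product of powers of linear forms in the processed variables, times $\langle\psi|\Phi_o(\cdot)\rangle^t$ with the processed variables replaced by fixed contractions.

Consider one such term, and let $\Pi_v$ project onto the support of $\psi$ on $S_v$. The maps at all proper descendants of $v$ are fixed, so
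$$J:A_v\mapsto\Pi_v\Big(I\otimes\bigotimes_c\Phi_c\Big)A_v$$
is a fixed linear map. Its values are maps from $\mathcal B_v$ into the range of $\Pi_v$, so its rank is at most $R_v^2$.

By (1), $\Phi_o=(\Phi_v\otimes I)\chi$ for a vector $\chi$ depending only on the maps outside $S_v$. Since $\psi=(\Pi_v\otimes I)\psi$, we have
$$\langle\psi|\Phi_o\rangle=\langle\psi|(JA_v\otimes I)\chi\rangle .$$
The $t$-th power of this expression is linear in $(JA_v)^{\otimes t}$. Substitute the identity of Lemma 3.2, which does not depend on $\chi$. This replaces $A_v$ by fixed contractions, extracts factors $\ell(A_v)^t$, and multiplies the total weight by at most $(t+1)^{R_v^2}$.

Once the root is processed, each remaining overlap is between $\psi$ and a fixed vector of $\mathcal C_g$, so it has modulus at most $\omega$. This proves (2).

*Step 2: factorization at one vertex.* We construct maps $\mathsf a_v$ and $\mathsf b_v$ on the unit balls of $\mathcal L_v$ and $\mathcal L_v^*$ such that
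$$\ell(A)^t=\langle\mathsf b_v(\ell)|\mathsf a_v(A)\rangle,\qquad\|\mathsf a_v(A)\|,\ \|\mathsf b_v(\ell)\|\le(t+1)^{R_v^2/2}. \tag{3}$$
The construction is in the spirit of the postselection technique [CKR09].

Let $\mathcal D$ be the compact set of positive semidefinite operators on $\mathcal B_v$ of trace at most $1$. The span of $\{\Sigma^{\otimes t}:\Sigma\in\mathcal D\}$ has dimension $D\le(t+1)^{R_v^2}$. Choose $\Sigma_1,\dots,\Sigma_D\in\mathcal D$ whose $t$-th tensor powers have a determinant of largest modulus in this span. By Cramer's rule, every $\Sigma\in\mathcal D$ satisfies $\Sigma^{\otimes t}=\sum_jz_j\Sigma_j^{\otimes t}$ with $|z_j|\le1$.

By the Hahn–Banach theorem, $\ell(A)=\operatorname{Tr}(B^\dagger A)$ for some $B$ with $\|B\|_1\le1$. Take a polar decomposition $B=U\Sigma$, with $\|U\|\le1$ and $\Sigma\in\mathcal D$. In the Frobenius inner product,
$$\ell(A)^t=\operatorname{Tr}\big(\Sigma^{\otimes t}(U^\dagger A)^{\otimes t}\big)=\sum_jz_j\big\langle U\Sigma_j^{1/2}\big|A\Sigma_j^{1/2}\big\rangle^t .$$
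Both $U\Sigma_j^{1/2}$ and $A\Sigma_j^{1/2}$ have Frobenius norm at most $1$. Thus (3) holds with
$$\mathsf a_v(A)=\bigoplus_j(A\Sigma_j^{1/2})^{\otimes t},\qquad\mathsf b_v(\ell)=\bigoplus_j\bar z_j(U\Sigma_j^{1/2})^{\otimes t}.$$

*Step 3: assembly.* For each $\phi\in\mathcal C_g$ choose contractions $A_v\in\mathcal L_v$ representing it, and set $\mathsf a(\phi)=\bigotimes_v\mathsf a_v(A_v)$. Set $\mathsf b(\psi)=\sum_i\bar\alpha_i\bigotimes_v\mathsf b_v(\ell_{i,v})$. By (2) and (3) these maps factorize the kernel, with $\|\mathsf a\|\le(t+1)^{P/2}$ and $\|\mathsf b\|\le(t+1)^{3P/2}\omega^t$. ∎

### 3.3 Proof of the upper bound

*Proof of Theorem 1.1(a).* Choose $\beta=\Theta(\varepsilon^2/\log(2/\varepsilon))$ in $(0,1/2]$ with $\beta\log(e/\beta)\le\varepsilon^2/32$, and let $\eta=10^{-4}\beta$. The test has two phases, run on separate copies, and accepts if both phases accept.

**First phase.** On the same $\lceil C_0P/\eta\rceil$ copies, perform the rank test $\Pi_{\le R_v}$ on $S_v$ for every $v$. These projectors commute, because the sets $S_v$ are nested or disjoint and each projector is central in the group algebra. States in $\mathsf{TNS}(G,r)$ always pass. If $\sum_v\tau_v(\psi)>\eta$, then $\tau_v(\psi)>\eta R_v^2/P$ for some $v$, so $\psi$ is rejected with probability at least $2/3$ by Fact 2.1.

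**Second phase.** It remains to reject the $\varepsilon$-far states $\psi$ with $\sum_v\tau_v(\psi)\le\eta$. Project such a $\psi$ onto the line spanned by the vector from Fact 2.2. This gives an orthogonal decomposition $\psi=\psi'+\psi''$, in which $\|\psi''\|^2\le\eta$ and $\psi'$ has Schmidt rank at most $R_v$ across each $S_v$.

We have $\|\psi'\|\le1$ and $\mathrm{dist}(\psi',\mathcal T)\ge\varepsilon-\sqrt\eta\ge\varepsilon/2$. Therefore every $\phi\in\mathcal T$ of norm at most $1$ satisfies
$$|\langle\psi'|\phi\rangle|\le\sqrt{1-\varepsilon^2/4}\le\omega:=e^{-\varepsilon^2/8}.$$

We handle $\psi''$ as is done for almost-i.i.d. states [Ren07]. Expand $\psi^{\otimes N}$ into $2^N$ orthogonal terms, and let $\widetilde\psi$ be the sum of those with at most $\beta N$ factors $\psi''$. Markov's inequality for a binomial variable gives $\|\psi^{\otimes N}-\widetilde\psi\|^2\le\eta/\beta=10^{-4}$.

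Let $\mathcal N$ come from Lemma 3.1 with $\delta=1/(100N)$. For $\phi\in\bigcup_{g\in\mathcal N}\mathcal C_g$ and $\psi$ as above, consider the kernel
$$\langle\widetilde\psi|\phi^{\otimes N}\rangle=\sum_{j\le\beta N}\binom Nj\langle\psi'|\phi\rangle^{N-j}\langle\psi''|\phi\rangle^j .$$
The factor $\langle\psi''|\phi\rangle^j$ has $\gamma_2\le1$. Proposition 3.3 bounds the factor $\langle\psi'|\phi\rangle^{N-j}$ on each $\mathcal C_g$. Since $\sum_{j\le\beta N}\binom Nj\le(e/\beta)^{\beta N}$ and $N-j\ge N/2$, the whole kernel has
$$\gamma_2\le|\mathcal N|\,(N+1)^{2P}e^{N\varepsilon^2/32}\,\omega^{N/2}=|\mathcal N|\,(N+1)^{2P}e^{-N\varepsilon^2/32}.$$
This is at most $10^{-4}$ for some $N=O\big(P(\Delta\log r+\log(n/\varepsilon))/\varepsilon^2\big)$. For a tree, $|\mathcal N|=1$ and $P\le nr^2$, so $\Delta$ may be replaced by $1$.

The second phase measures the operator $F$ given by Lemma 2.3. For $\phi_0\in\mathsf{TNS}(G,r)$, the vector $\phi_0^{\otimes N}$ is within $0.01$ of some $\phi^{\otimes N}$ as above, so $\|(I-F)^{1/2}\phi_0^{\otimes N}\|\le0.02$. Likewise $\|F^{1/2}\psi^{\otimes N}\|\le0.02$.

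The full test thus accepts members with probability at least $0.99$ and far states with probability at most $1/3$. Since $P\le\Lambda$, both phases stay within the stated number of copies. ∎

## 4 Lower bounds for testing TNS

### 4.1 Hard instances

We first find many well-connected pairs of vertices.

**Lemma 4.1.** *For some $\kappa\le\kappa^*$ there are $m$ disjoint pairs $(u_i,v_i)$, joined by pairwise edge-disjoint paths $\pi_i$, such that $\kappa(u_i,v_i)=\kappa$ for all $i$ and*
$$mr^{2\kappa}\ge\frac{\Lambda}{6(\kappa^*)^2}.$$

*Proof.* In a connected graph, any set of $2j$ vertices can be paired by edge-disjoint paths. Indeed, take a pairing and paths of least total length. If two paths shared an edge, deleting that edge from both and exchanging partners would shorten the total.

Let $n_k$ count the vertices with $\kappa(v)\ge k$, and choose $k$ with $n_kr^{2k}\ge\Lambda/\kappa^*$. Delete the edges of weight less than $k$ from a Gomory–Hu tree $T$, and let $C_1,\dots,C_p$ be the components with at least two vertices. Their sizes sum to $n_k$, and any two vertices of one $C_j$ have connectivity at least $k$.

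Enlarge the $C_j$ to disjoint subtrees $V_j$ of $T$ that cover $V$. Let $D_j$ be the number of edges of $T$ leaving $V_j$. Then $\sum_jD_j=2(p-1)$, so at least half of the $D_j$ are at most $2$. The tree edges leaving $V_j$ have weight less than $k$, so at most $D_j(k-1)$ edges of $G$ leave $V_j$.

Let $q_j$ be the number of components of the induced graph $G[V_j]$ that meet $C_j$. If $q_j\ge2$, each of them sends at least $k$ edges out of $V_j$, and therefore $q_j<D_j$. Hence $q_j=1$ whenever $D_j\le2$, and $\sum_jq_j\le2p$.

Pair up the vertices of $C_j$ within each of these components, leaving out at most one vertex per component. The number of pairs, all joined by edge-disjoint paths, is at least
$$\max\{p/2,\ (n_k-2p)/2\}\ge n_k/6 .$$
At least a $1/\kappa^*$ fraction of them have the same connectivity $\kappa\ge k$. ∎

Fix these pairs and define
$$s=\max\Big\{0,\Big\lfloor\frac{r-5}{4\kappa}\Big\rfloor\Big\},\qquad R=s^\kappa,\qquad Q=r^\kappa .$$
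For $d<10Q$, choose orthonormal vectors $|0\rangle,\dots,|d\rangle$ at each site. Given a scalar $\alpha$ and $d\times d$ matrices $X_1,\dots,X_m$, let
$$\Psi(\alpha,X)=\alpha|0\cdots0\rangle+\sum_{i=1}^m\sum_{a,a'=1}^d(X_i)_{aa'}\,|a\rangle_{u_i}|a'\rangle_{v_i}|0\cdots0\rangle_{\mathrm{rest}} .$$
The $m+1$ parts of this vector lie in mutually orthogonal subspaces $\mathcal K_0,\dots,\mathcal K_m$.

**Lemma 4.2.**

1. *For all $\alpha$ and $X$, we have $\mathrm{dist}(\Psi(\alpha,X),\mathcal T)^2\ge\sum_i\mathrm{tail}_Q(X_i)$.*
2. *If every $X_i$ has rank at most $R$, then $\Psi(\alpha,X)\in\mathcal T$.*

*Proof.* For item 1, let $\phi\in\mathcal T$. It has Schmidt rank at most $Q$ across a minimum $u_i$–$v_i$ cut. The projector onto $\mathcal K_i$ is a product of single-site operators, so the $\mathcal K_i$-component of $\phi$ is a matrix of rank at most $Q$. Apply the Eckart–Young theorem in each $\mathcal K_i$ and sum over $i$.

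For item 2 we may assume $s\ge1$, since otherwise the vector is a product. We first build $\Psi(0,X)$. Each edge carries three labels, and each vertex tensor vanishes unless the following local rules hold.

* **An activity bit.** This is zero off the paths $\pi_i$ and constant along each $\pi_i$. The vertices $u_i$ and $v_i$ are *active* if the bit on $\pi_i$ is $1$. All other vertices are inactive.
* **A counting bit.** This is zero off a fixed rooted spanning tree of $G$. On the edge from $v$ to its parent, it equals the sum of the counting bits from the children of $v$, plus one if $v$ is an active $u_i$. At the root this sum must equal $1$.
* **A flow label.** This is either blank, or a colour in $[\kappa]$ together with a value in $[s]$. An active vertex meets exactly one edge of each colour. For each colour, an inactive vertex meets either no edge of that colour, or exactly two, which carry the same value.

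The first two rules force exactly one pair to be active, and the choice of that pair determines all the bits. An inactive vertex outputs $|0\rangle$. Active vertices $u_i$ and $v_i$ output vectors $\xi_{i,x}$ and $\zeta_{i,x}$ respectively, where $x\in[s]^\kappa$ lists the values that the vertex sees in each colour.

Suppose pair $i$ is active. Each colour class then consists of one $u_i$–$v_i$ path and some cycles, with a constant value on each. Summing over all flow labels gives
$$z_i\sum_{x\in[s]^\kappa}\xi_{i,x}\otimes\zeta_{i,x}\otimes|0\cdots0\rangle,\qquad z_i=\sum_{\text{valid colourings}}s^{\#\text{cycles}} .$$
There are $\kappa$ edge-disjoint $u_i$–$v_i$ paths, so a valid colouring exists and $z_i>0$. Since $\operatorname{rank}X_i\le s^\kappa$, we can choose the output vectors so that $\sum_x\xi_{i,x}\otimes\zeta_{i,x}=X_i/z_i$.

This network uses at most $4(1+\kappa s)\le r-1$ labels per edge. Add one further label, which every vertex must see on all of its edges or on none. As $G$ is connected, this adds a single configuration, to which we assign the vector $\alpha|0\cdots0\rangle$. ∎

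### 4.2 Proof of the two-sided lower bound

We use moment-matched priors of the kind familiar from support-size estimation [WY19]. They are constructed in Appendix A.2.

**Lemma 4.3.** *Let $k\ge2$, $\eta\in(0,1]$ and $h=\eta/(20k^2)$. There are probability measures $\nu_0,\nu_1$ on $[0,1]$, with equal moments up to degree $k$ and with mean at most $21h$, such that $\nu_0(\{0\})\ge1-\eta$ and $\nu_1(\{h\})\ge1/2$.*

For a vector $y\in\mathcal K$, let $\mathrm{coh}(y)$ be the pure state on $\bigoplus_{t\ge0}\vee^t\mathcal K$ with vector $e^{-\|y\|^2/2}\bigoplus_ty^{\otimes t}/\sqrt{t!}$. Measuring $t$ yields a Poisson number of copies of $y/\|y\|$, with mean $\|y\|^2$. For an orthogonal sum $\mathcal K=\mathcal K'\oplus\mathcal K''$, a fixed unitary takes $\mathrm{coh}(y'+y'')$ to $\mathrm{coh}(y')\otimes\mathrm{coh}(y'')$.

The next lemma is a Poissonized form of the Haar-random moment encoding of [Wan26]. We prove the version that we need.

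**Lemma 4.4.** *Let $b\ge0$ be an integer and $x=(b+1)/4$. Let*
$$Y=\sqrt x\;U\operatorname{diag}(1,\dots,1,\sqrt w)\,U',$$
*where $U,U'\in\mathrm U(b+1)$ are independent and Haar-random. For $z\in\{0,1\}$, let $\sigma_z=\mathbb E\,\mathrm{coh}(Y)$ with $w\sim\nu_z$. Then $\|\sigma_0-\sigma_1\|_1\le2^{-k}$.*

*Proof.* By Fact 2.1(3) and Schur's lemma, both states are block diagonal in $\lambda$ and scalar on each block. Their trace distance is therefore attained by measuring $\lambda$, which requires only the first tensor factors. The marginal of $\mathrm{coh}(Y)$ on these factors is $\mathrm{Poi}(YY^\dagger)$, where
$$\mathrm{Poi}(\rho)=e^{-\operatorname{Tr}\rho}\bigoplus_t\frac{\rho^{\otimes t}}{t!},\qquad YY^\dagger=x\big(I+(w-1)|u\rangle\langle u|\big),$$
and $u$ is a uniformly random unit vector.

Let $D$ be the difference of the two averaged marginals, and let $\sigma=\mathrm{Poi}(xI)$. The Cauchy–Schwarz inequality gives $\|D\|_1^2\le\operatorname{Tr}(D\sigma^{-1}D)$. Summing the exponential series gives
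$$\operatorname{Tr}\big(\mathrm{Poi}(\rho)\,\sigma^{-1}\,\mathrm{Poi}(\rho')\big)=\exp\big(\operatorname{Tr}[(\rho-xI)(\rho'-xI)]/x\big).$$
For two independent samples this equals $\exp\big(x(w-1)(w'-1)|\langle u|u'\rangle|^2\big)$.

Let $\delta_j=\mathbb E_{\nu_0}(w-1)^j-\mathbb E_{\nu_1}(w-1)^j$. Then $|\delta_j|\le1$, and $\delta_j=0$ for $j\le k$. Since $\mathbb E|\langle u|u'\rangle|^{2j}=\binom{b+j}j^{-1}$,
$$\|D\|_1^2\le\sum_{j>k}\frac{x^j}{j!}\binom{b+j}{j}^{-1}\delta_j^2\le\sum_{j>k}\Big(\frac x{b+1}\Big)^j\le4^{-k}.\qquad∎$$

**Proposition 4.5.** *Suppose both conclusions of Lemma 4.2 hold for some integers $R,Q$ with $6\log(100m)\le R\le Q$. Let $\varepsilon\le1/300$ and $k=\lceil\log_2(800mQ)\rceil$. Then every successful test uses*
$$\Omega\Big(\frac{mR^2}{\varepsilon^2k^2(1+\varepsilon^2k^2)}\Big)$$
*copies, with a universal implied constant.*

*Proof.* Let $M=8Q$, and apply Lemma 4.3 with $\eta=R/(8M)$, so that $Qh=R/(1280k^2)$. Put
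$$b=\Big\lfloor\min\Big\{\frac R2,\frac{Qh}{4\varepsilon^2}\Big\}\Big\rfloor,\qquad d=b+M,\qquad\theta=\frac{2\varepsilon^2}{mQh},\qquad N'=\frac{b+1}{4\theta}.$$
In ensemble $z\in\{0,1\}$, draw $w_{ij}\sim\nu_z$ and Haar-random $U_i,U_i'\in\mathrm U(d)$, all independently. Let $\Psi=\Psi(1,X)$, where
$$X_i=\sqrt\theta\;U_i\operatorname{diag}\big(\underbrace{1,\dots,1}_b,\sqrt{w_{i1}},\dots,\sqrt{w_{iM}}\big)U_i' .$$

*Ensemble 0 has the property.* For each $i$, the number of nonzero $w_{ij}$ is binomial with mean at most $R/8$. It exceeds $R/2$ with probability at most $(e/4)^{R/2}\le1/(100m)$. So with probability at least $0.99$, every $X_i$ has rank at most $R$, and $\Psi\in\mathcal T$.

*Ensemble 1 is far.* By Hoeffding's inequality, for each $i$ at least $2Q$ of the $w_{ij}$ equal $h$, except with probability $e^{-Q}\le1/(100m)$. When this holds for all $i$,
$$\mathrm{dist}(\Psi,\mathcal T)^2\ge mQ\theta h=2\varepsilon^2 .$$
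Also $\|\Psi\|^2=1+m\theta b+\theta\sum_{i,j}w_{ij}$. The middle term is at most $1/2$. The last term has mean at most $336\varepsilon^2$, so it exceeds $1/2$ with probability less than $0.01$. Hence $\Psi/\|\Psi\|$ is $\varepsilon$-far with probability at least $0.98$.

*The ensembles are hard to distinguish.* Let $\rho_z=\mathbb E\,\mathrm{coh}(\sqrt{N'}\,\Psi)$ in ensemble $z$. Change the laws of the $mM$ variables $w_{ij}$ from $\nu_0$ to $\nu_1$ one at a time.

At step $(i,j)$, consider the $b+1$ coordinates that hold the $b$ unit entries and $\sqrt{w_{ij}}$. By Haar invariance, we may insert independent Haar-random unitaries on these coordinates on both sides of the diagonal matrix. Condition on everything except these two unitaries and $w_{ij}$. Since $N'\theta=(b+1)/4$, the vector $\sqrt{N'}\,\Psi$ is then the orthogonal sum of a fixed vector and a fixed isometric image of the matrix $Y$ in Lemma 4.4. Each step thus changes the state by at most $2^{-k}$ in trace norm, and
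$$\|\rho_0-\rho_1\|_1\le mM2^{-k}\le0.01. \tag{4}$$

Suppose a successful test uses $N$ copies, with $1\le N\le N'/100$. Given $\rho_z$, measure the number $t$ of copies. If $t\ge N$, run the test on $N$ of them, and otherwise reject. Given $\Psi$, the variable $t$ is Poisson with mean at least $N'\ge100N$, so Chebyshev's inequality gives $\Pr[t<N]\le0.02$. The acceptance probabilities on $\rho_0$ and $\rho_1$ then differ by at least $1/3-0.05$, contradicting (4). Therefore
$$N>\frac{N'}{100}=\frac{(b+1)mQh}{800\,\varepsilon^2}.$$
The claim follows from $Qh=R/(1280k^2)$ and $b+1\ge\min\{R/2,\ R/(5120k^2\varepsilon^2)\}$. ∎

*Proof of Theorem 1.1(b).* If $C$ is large enough and $r\ge C\kappa^*\log n$, then $R\ge s\ge r/(8\kappa)\ge6\log(100m)$. Moreover $k=O(\kappa^*L)$, and Lemma 4.1 gives
$$mR^2\ge(8\kappa)^{-2\kappa}\frac{\Lambda}{6(\kappa^*)^2}.$$
Now apply Proposition 4.5. ∎

**Remark 4.6.** For a single pair of connectivity $\kappa^*$, fixed edge-disjoint paths carry any bipartite vector of Schmidt rank at most $r^{\kappa^*}$. So Proposition 4.5 applies with $m=1$, $Q=r^{\kappa^*}$ and $R=Q-1$ whenever $Q\ge29$. It gives a lower bound of $\Omega\big(r^{2\kappa^*}/(\varepsilon^2(\kappa^*\log r)^4)\big)$ on every graph, with a universal constant. The graph $K_{2,n-2}$ has bounded tree-cutwidth and $\kappa^*=n-2$. Its copy complexity at large physical dimension is therefore exponential in $n$, already for $r=2$.

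### 4.3 Proof of the one-sided lower bound

Here we apply the decreasing-subsequence method of [OW15, LL24] to the states of Section 4.1.

*Proof of Theorem 1.1(c).* Take $d=2Q$, $q=2\varepsilon^2/m$, $\alpha=\sqrt{1-2\varepsilon^2}$ and $X_i=\sqrt{q/d}\,I$. Then $\Psi=\Psi(\alpha,X)$ is a unit vector, and it is $\varepsilon$-far by Lemma 4.2(1).

The accepting operator of a one-sided $N$-copy test is the identity on $\mathcal V=\operatorname{span}\{\phi^{\otimes N}:\phi\in\mathcal T\}$, so it dominates the projector onto $\mathcal V$. Decompose
$$\vee^N(\mathcal K_0\oplus\dots\oplus\mathcal K_m)\cong\bigoplus_{t_0+\dots+t_m=N}\ \bigotimes_{i=0}^m\vee^{t_i}\mathcal K_i .$$
By Lemma 4.2(2), $\mathcal V$ contains $\Psi(z_0,z_1Y_1,\dots,z_mY_m)^{\otimes N}$ for all scalars $z_i$ and all $Y_i$ of rank at most $R$. Extract the coefficients of the monomials in the $z_i$. This shows that, within each summand, $\mathcal V$ contains
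$$\bigotimes_{i=1}^m\operatorname{span}\{Y^{\otimes t_i}:\operatorname{rank}Y\le R\}.$$

By Fact 2.1(3), the test therefore rejects $\Psi$ no more often than the following procedure does. Measure $(t_0,\dots,t_m)$, and for each $i\ge1$ apply the rank test $\Pi_{\le R}$ to the $t_i$ copies of $X_i/\|X_i\|_F$.

By Fact 2.1(2) and a union bound over subsequences, the $i$-th rank test rejects with probability at most $\binom{t_i}{R+1}/(R+1)!$. Each $t_i$ is binomial with parameters $N$ and $q$. The total rejection probability is thus at most
$$m\binom N{R+1}\frac{q^{R+1}}{(R+1)!}\le m\Big(\frac{e^2Nq}{(R+1)^2}\Big)^{R+1}.$$
For a successful test this is at least $1/3$, so
$$N\ge\frac{m(R+1)^2}{2e^2\varepsilon^2}\,(3m)^{-1/(R+1)} .$$

Finally, $s+1\ge\max\{1,(r-5)/(4\kappa)\}\ge r/(9\kappa)$. Hence $R+1\ge(r/(18\kappa))^\kappa$ and also $R+1\ge r/(9\kappa)$. For $r\ge\max\{2,\log n\}$, the second inequality gives $(3m)^{-1/(R+1)}\ge e^{-18\kappa}$. Lemma 4.1 now yields $N\ge c\Lambda/\varepsilon^2$. ∎

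## A Deferred proofs

### A.1 Expanding tensor powers

We use the Cauchy–Leray formula for convex domains ([Ran86, §IV.3]; see also [LS13]). Let $\Omega=\{\varrho<0\}\subset\mathbb C^p$ be a bounded convex domain, with $\varrho$ of class $C^2$ and $d\varrho\neq0$ near $\partial\Omega$. Put $\ell_\zeta(z)=\sum_j\frac{\partial\varrho}{\partial\zeta_j}(\zeta)z_j$. Then every polynomial $f$ satisfies, for $z\in\Omega$,
$$f(z)=\int_{\partial\Omega}\frac{f(\zeta)}{\ell_\zeta(\zeta-z)^p}\,d\mu(\zeta),\qquad d\mu=(2\pi i)^{-p}\,\partial\varrho\wedge(\bar\partial\partial\varrho)^{p-1}. \tag{5}$$
The density of $\mu$ with respect to surface measure is a positive multiple of the determinant of the Levi form. Convexity therefore gives $\mu\ge0$.

*Proof of Lemma 3.2.* If $J=0$, take the empty sum. Otherwise give the image of $J$ the quotient norm. Points of its unit ball lift to the unit ball of $\mathcal L$, and functionals pull back without increasing their norm. So we may assume that $J$ is the identity on $\mathbb C^p$.

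Suppose first that the norm is smooth away from $0$, and take $\varrho(\zeta)=\|\zeta\|^2-1$. Let $\|\zeta\|=1$. Differentiating $\|u\zeta\|^2=|u|^2$ at $u=1$ gives $\ell_\zeta(\zeta)=1$. Convexity gives $\operatorname{Re}\ell_\zeta(z)\le1$ on the unit ball, and hence $\|\ell_\zeta\|\le1$.

Taking $f=1$ and $z=0$ in (5) shows that $\mu$ is a probability measure. Now apply (5) to the coordinates of $z^{\otimes t}$, expand $(1-\ell_\zeta(z))^{-p}$, and compare the terms of degree $t$ in $z$. This gives
$$z^{\otimes t}=\binom{t+p-1}{t}\int\ell_\zeta(z)^t\,\zeta^{\otimes t}\,d\mu(\zeta), \tag{6}$$
and the binomial coefficient is at most $(t+1)^p$.

A general norm is the limit, uniformly on bounded sets, of the smooth norms $(\mathbb E|\ell(z)|^{2j})^{1/(2j)}$, where $\ell$ is uniform in the dual unit ball. Take a weak subsequential limit of the laws of $(\zeta,\ell_\zeta)$. This gives (6) for a probability measure on pairs $(\zeta,\ell)$, each of norm at most $1$. The identity imposes finitely many linear conditions on this measure, so by Carathéodory's theorem it may be taken to have finite support. ∎

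### A.2 Moment-matched priors

*Proof of Lemma 4.3.* Let $f$ be a real polynomial of degree at most $k$ with $|f(w)|\le1+k^2w$ on $[0,1]$. The polynomial $f_1(w)=(f(w)-f(0))/w$ has degree at most $k-1$, and $|f_1|\le3k^2$ on $[k^{-2},1]$.

Chebyshev polynomials have extremal growth outside an interval, and $\mathrm T_j(1+y)\le\cosh(j\sqrt{2y})$ for $y\ge0$. Since $0<h<k^{-2}$, it follows that
$$|f_1(h)|\le3k^2\,\mathrm T_{k-1}\Big(1+\frac2{k^2-1}\Big)\le3k^2\cosh2\le20k^2 .$$
Hence $|f(h)-f(0)|\le\eta$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[0,1]$ with
$$\int(1+k^2w)\,d|\sigma|\le\eta,\qquad\int f\,d\sigma=f(h)-f(0)\quad\text{whenever }\deg f\le k .$$
Taking $f=1$ shows that $\sigma_+$ and $\sigma_-$ have the same mass $a\le\eta/2$. Put
$$\nu_0=\frac{\delta_0+\sigma_+}{1+a},\qquad\nu_1=\frac{\delta_h+\sigma_-}{1+a}.$$
These probability measures have equal moments up to degree $k$, and they have the required atoms. Their common mean is at most $h+\eta/k^2=21h$. ∎

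## References

[CFS+16] S. X. Cui, M. H. Freedman, O. Sattath, R. Stong and G. Minton. Quantum max-flow/min-cut. *J. Math. Phys.* 57, 2016.

[CKR09] M. Christandl, R. König and R. Renner. Postselection technique for quantum channels with applications to quantum cryptography. *Phys. Rev. Lett.* 102, 2009.

[CMS26] M. C. Caro, N. McHugh and S. Strelchuk. Parameterised graph theory for tensor networks: entanglement rerouting, structural simplification, and agnostic tomography. arXiv:2609.04165.

[CWZ24] K. Chen, Q. Wang and Z. Zhang. Local test for unitarily invariant properties of bipartite quantum states. arXiv:2404.04599.

[DGR22] V. Dimant, D. Galicer and J. T. Rodríguez. The polarization constant of finite dimensional complex spaces is one. *Math. Proc. Cambridge Philos. Soc.* 172, 2022.

[FOW26] M. Fanizza, R. O'Donnell and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

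[GH61] R. E. Gomory and T. C. Hu. Multi-terminal network flows. *J. SIAM* 9, 1961.

[Hac19] W. Hackbusch. *Tensor Spaces and Numerical Tensor Calculus*, 2nd ed. Springer, 2019.

[HM13] A. W. Harrow and A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. *J. ACM* 60, 2013.

[LL24] B. Lovitz and A. Lowe. Nearly tight bounds for testing tree tensor network states. arXiv:2410.21417.

[LS13] L. Lanzani and E. M. Stein. Cauchy-type integrals in several complex variables. *Bull. Math. Sci.* 3, 2013.

[LSŠ08] T. Lee, A. Shraibman and R. Špalek. A direct product theorem for discrepancy. *CCC*, 2008.

[Mad71] W. Mader. Minimale $n$-fach kantenzusammenhängende Graphen. *Math. Ann.* 191, 1971.

[MdW16] A. Montanaro and R. de Wolf. A survey of quantum property testing. *Theory of Computing Graduate Surveys* 7, 2016.

[OW15] R. O'Donnell and J. Wright. Quantum spectrum testing. *STOC*, 2015.

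[Ran86] R. M. Range. *Holomorphic Functions and Integral Representations in Several Complex Variables*. Springer, 1986.

[Ren07] R. Renner. Symmetry of large physical systems implies independence of subsystems. *Nature Physics* 3, 2007.

[SW22] M. Soleimanifar and J. Wright. Testing matrix product states. *SODA*, 2022.

[Wan26] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.

[WY19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.
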